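# Inertial Method with Weak Greedy Selection for Bilevel Variational Inequality Problems: An Exact Convergence Criterion for Arbitrary Families of Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yimer, Kumam, Gebrie and Wangkeeree proved strong convergence of an inertial method for a strongly monotone, Lipschitz variational inequality over the common fixed points of finitely many nonexpansive mappings that also minimize a smooth convex function. Every iteration of their method finds the most violated fixed point constraint. We allow any family of demiclosed quasi-nonexpansive mappings and require only that the selected constraint attain a fraction $t_n\in[0,1]$ of the largest violation. The relaxation parameter $\rho_n$ may also tend to one. Keeping their inertial rule and their bounds on the other step sizes, we determine exactly which parameters give strong convergence for all such problems. One criterion holds in every finite dimension from two on, and a strictly stronger one holds in infinite dimension. Necessity is proved with countably infinite families of nonexpansive mappings.

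**Keywords:** bilevel variational inequality; fixed point problem; minimization problem; inertial term; weak greedy selection

## 1. Introduction

In a bilevel problem, the feasible set of one problem is the solution set of another. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, let $F:H\to H$, let $f$ be convex, and let $U_j:C\to C$, $j\in J$, be a family of mappings. We consider the problem

$$\text{find }\bar x\in\Omega\text{ such that }\langle F(\bar x),x-\bar x\rangle\ge0\quad\forall x\in\Omega,\tag{1}$$

where

$$\Omega=\Gamma\cap\bigcap_{j\in J}\operatorname{Fix}U_j,\qquad \Gamma=\operatorname*{arg\,min}_{x\in C}f(x).$$

For finite $J$ and nonexpansive $U_j$, this is the problem BVIPO-FM of Yimer et al. [1]. Their algorithm combines inertia, a gradient-projection step, a Mann step and Yamada's hybrid steepest descent step [2], whose size is $\alpha_n$. The Mann step uses a mapping that attains the largest residual

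$$r(y)=\sup_{j\in J}\|y-U_jy\|.$$

Theorem 1 of [1] gives strong convergence when, among other conditions, the weight $\rho_n$ left on the extrapolated point has a limit smaller than one.

Quasi-nonexpansive mappings and more flexible selection rules were studied by Cegielski and Zalas [3] and by Gibali, Reich and Zalas [4]. In effect, the concrete rules treated there detect a fixed fraction of the violation of each constraint within a bounded number of iterations. Recent papers treat acceleration for a single lower-level operator [5,6] and sampling from a finite average of mappings [7]. These works give sufficient conditions. They do not determine how inaccurate or infrequent the search for a violated constraint may be.

That question has been studied when there is no upper level. Temlyakov [8] characterized the weakness parameters $t_n$ for which the weak greedy algorithm of approximation theory converges. Borodin and Kopecká [9] studied the corresponding conditions for projections onto convex sets. Tseng [10] treated products of firmly nonexpansive mappings with unbounded gaps between visits. We know of no exact criterion for problem (1), where the upper-level steps keep pushing the iterates away from $\Omega$.

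In this paper, we use the rule of [8,9] in the algorithm of [1]: any index with residual at least $t_nr(y_n)$ may be selected. Put

$$h_n=1-\rho_n,\qquad c_n=h_nt_n^2.$$

An *interval* is a nonempty finite set of consecutive positive integers. For a sequence $(b_n)$ and a finite set $I$, write $b(I)=\sum_{n\in I}b_n$. The decisive quantity is

$$\omega_n=\inf_{I\ni n}\ \alpha(I)\Big(h(I)+\frac1{c(I)}\Big),\tag{2}$$

where the infimum is over intervals and $1/0=\infty$.

Under the standing conditions of Section 3, and in infinite dimension, the method converges for all families and all admissible selections if and only if $\omega_n\to0$ in the measure-theoretic sense of condition (W) below. In finite dimension at least two, the exact criterion is a weaker condition (S). For example, take $\alpha_n=1/(n+1)$ and $\rho_n=0$. Search exactly at the iterations $\lfloor k^{\gamma}\rfloor$, $\gamma\ge1$, and use an arbitrary mapping at all other iterations. Convergence is then guaranteed for every $\gamma$ in finite dimension, but precisely for $\gamma<2$ in infinite dimension. Theorem 1 of [1] is contained in the case $t_n\equiv1$.

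## 2. Preliminary

We write $P_C$ for the metric projection, $\mathrm{Id}$ for the identity and $\rightharpoonup$ for weak convergence. The notation $a_n\asymp b_n$ means that $a_n/b_n$ lies between two positive constants.

**Definition 1.** A mapping $U:C\to C$ with a fixed point is *quasi-nonexpansive* if $\|Ux-u\|\le\|x-u\|$ for all $x\in C$ and $u\in\operatorname{Fix}U$. We call it *demiclosed* if $x_k\in C$, $x_k\rightharpoonup x$ and $x_k-Ux_k\to0$ imply $x\in\operatorname{Fix}U$.

**Lemma 1** ([2,11,12])**.**

(i) *A quasi-nonexpansive mapping on a closed convex set has a closed convex fixed point set. Nonexpansive mappings on such sets are demiclosed.*

(ii) *Let $F$ be $\beta$-strongly monotone and $\kappa$-Lipschitz, and let $0<\mu<2\beta/\kappa^2$. Then $\mathrm{Id}-\mu F$ is a contraction, and (1) has a unique solution whenever $\Omega$ is nonempty, closed and convex.*

(iii) *Let $f:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $0<\lambda<2/L$. Then $T_\lambda=P_C(\mathrm{Id}-\lambda\nabla f)$ is nonexpansive, $\operatorname{Fix}T_\lambda=\Gamma$, and*

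$$\|T_\lambda z-u\|^2\le\|z-u\|^2-\frac{2-\lambda L}{2+\lambda L}\|z-T_\lambda z\|^2\qquad(z\in H,\ u\in\Gamma).$$

We also use that $\|z-T_\lambda z\|$ is nondecreasing in $\lambda$. Indeed, $T_\lambda z$ minimizes $\langle\nabla f(z),y\rangle+\|y-z\|^2/(2\lambda)$ over $y\in C$, and it suffices to add the minimality inequalities for two values of $\lambda$.

Throughout, $0<\alpha_n<1$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**Definition 2.** For $0<\delta\le1$, define the windows

$$W_m(\delta)=\{n\ge m:\alpha_m+\dots+\alpha_n\le\delta\},\qquad W_m=W_m(1).$$

A set $N\subset\mathbb N$ is *negligible* if $\alpha(N\cap W_m)\to0$ as $m\to\infty$.

Note that $\alpha(W_m(\delta))\to\delta$. Finite sets and finite unions of negligible sets are negligible. The next statement is a windowed form of Xu's lemma [13].

**Lemma 2.** *Let $\Delta_n,b_n\ge0$ and $0<\tau\le1$. If $\Delta_{n+1}\le(1-\tau\alpha_n)\Delta_n+b_n$ and $b(W_m)\to0$, then $\Delta_n\to0$.*

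**Proof.** Split $\mathbb N$ into consecutive windows $W_{m_1},W_{m_2},\dots$ For large $k$ we have $\alpha(W_{m_k})\ge1/2$, so

$$\Delta_{m_{k+1}}\le\exp(-\tau/2)\Delta_{m_k}+b(W_{m_k}).$$

Hence $\Delta_{m_k}\to0$. For $n\in W_{m_k}$, we have $\Delta_n\le\Delta_{m_k}+b(W_{m_k})$. □

The following lemma will be used to rule out convergence.

**Lemma 3.** *Let $M_n$ be bounded linear operators on a Hilbert space, and suppose that*

$$v_{n+1}=\Big(1-\frac{\alpha_n}4\Big)M_nv_n+\frac{\alpha_n}4e.\tag{3}$$

*Let $W=\{m,\dots,m'\}$ satisfy $\alpha(W)\le1$. If $u_{m-1},\dots,u_{m'}$ are unit vectors with $\sum_{n\in W}\|M_n^*u_n-u_{n-1}\|\le K$, then*

$$\sum_{n\in W}\alpha_n\langle u_n,e\rangle\le4(K+3)\max_{m\le n\le m'+1}\|v_n\|.$$

**Proof.** Taking the inner product of (3) with $u_n$ gives

$$\frac{\alpha_n}4\langle u_n,e\rangle\le\langle u_n,v_{n+1}\rangle-\langle u_{n-1},v_n\rangle+\big(\alpha_n+\|M_n^*u_n-u_{n-1}\|\big)\|v_n\|.$$

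Sum over $n\in W$. □

## 3. Main Result

We make the following assumptions on problem (1).

- **(A1)** $F:H\to H$ is $\beta$-strongly monotone and $\kappa$-Lipschitz.
- **(A2)** $f:H\to\mathbb R$ is convex and $\nabla f$ is $L$-Lipschitz.
- **(A3)** $J$ is any nonempty set, each $U_j:C\to C$ is quasi-nonexpansive and demiclosed, and $\Omega\ne\emptyset$.

In [1], (A2) is stated on $C$. Both there and here, however, the gradient is evaluated at points that may lie outside $C$, so we state it on $H$. By Lemma 1, problem (1) has a unique solution $\bar x$. Moreover, $r(y)\le2\|y-\bar x\|<\infty$ on $C$.

---

**Algorithm 1: Inertial algorithm with weak greedy selection**

**Initialization:** Choose $x_0,x_1\in H$ and parameters such that

- **(C1)** $0<\mu<2\beta/\kappa^2$;
- **(C2)** $0<\alpha_n<1$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- **(C3)** $\varepsilon_n\ge0$ and $\varepsilon_n=o(\alpha_n)$;
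- **(C4)** $0\le\rho_n\le1-\alpha_n$ and $0\le t_n\le1$;
- **(C5)** $0<\underline\lambda\le\lambda_n\le\overline\lambda<2/L$ and $0<\xi\le\beta_n\le\zeta<1$.

**Step 1.** Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n$.

**Step 2.** Set $z_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 3.** Set $y_n=P_C(z_n-\lambda_n\nabla f(z_n))$.

**Step 4.** Choose any $j_n\in J$ with $\|y_n-U_{j_n}y_n\|\ge t_nr(y_n)$.

**Step 5.** Set $w_n=(1-\beta_n)y_n+\beta_nU_{j_n}y_n$.

**Step 6.** Set $x_{n+1}=\rho_nz_n+(1-\rho_n)w_n-\alpha_n\mu F(w_n)$.

---

**Remark 1.** Step 4 is always possible if $t_n<1$ or $J$ is finite. Otherwise it requires the supremum to be attained. When $t_n=0$, it imposes no restriction. A *run* is any infinite sequence obeying Steps 1–6. For finite $J$ and $t_n\equiv1$, every sequence generated by the algorithm of [1] is a run.

The two criteria are as follows, with $\omega_n$ given by (2).

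- **(W)** For every $\sigma>0$, the set $\{n:\omega_n\ge\sigma\}$ is negligible.
- **(S)** For every $\delta\in(0,1]$, we have $c(W_m(\delta))\to\infty$ as $m\to\infty$.

Both depend only on $(\alpha_n,\rho_n,t_n)$. Condition (W) holds in particular if $\omega_n\to0$.

For a run, put

$$d_n=\|z_n-y_n\|+\|y_n-U_{j_n}y_n\|,\qquad E_n=h_nd_n^2+\alpha_n,\qquad \varphi(x)=2\mu\langle F(\bar x),\bar x-x\rangle.$$

The first lemma follows the estimates in [1], keeping track of the factor $h_n$.

**Lemma 4.** *Every run is bounded, and there is a constant $K$ with the following properties.*

(i) *$\|x_{n+1}-x_n\|^2\le Kh_nE_n$ for all $n$, and $E(I)\le K(1+\alpha(I))$ for every interval $I$.*

(ii) *$\operatorname{dist}(x_{n+1},\Omega)\le\operatorname{dist}(x_n,\Omega)+K\alpha_n$ for all $n$.*

(iii) *If $\{n:\varphi(x_n)\ge\eta\}$ is negligible for every $\eta>0$, then $x_n\to\bar x$. In particular, $x_n\rightharpoonup\bar x$ implies $x_n\to\bar x$.*

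**Proof.** For $u\in\Omega$, quasi-nonexpansiveness gives

$$\|w_n-u\|^2\le\|y_n-u\|^2-\beta_n(1-\beta_n)\|y_n-U_{j_n}y_n\|^2.$$

By Lemma 1(iii) and (C5), there is therefore a constant $\nu>0$ such that

$$\|w_n-u\|^2\le\|z_n-u\|^2-\nu d_n^2\qquad(u\in\Omega).\tag{4}$$

Choose $\tau\in(0,1/2]$ such that $\mathrm{Id}-\mu F$ is $(1-\tau)$-Lipschitz. Since $h_n\ge\alpha_n$, the mapping $\Psi_n=(h_n-\alpha_n)\mathrm{Id}+\alpha_n(\mathrm{Id}-\mu F)$ is $(h_n-\tau\alpha_n)$-Lipschitz. Step 6 reads

$$x_{n+1}-\bar x=\rho_n(z_n-\bar x)+(\Psi_nw_n-\Psi_n\bar x)-\alpha_n\mu F(\bar x).\tag{5}$$

Hence

$$\|x_{n+1}-\bar x\|\le(1-\tau\alpha_n)\|x_n-\bar x\|+\varepsilon_n+\alpha_n\mu\|F(\bar x)\|.$$

Since $\varepsilon_n=O(\alpha_n)$, the sequence $(x_n)$ is bounded. So are $(z_n)$, $(y_n)$, $(w_n)$ and $(F(w_n))$. Part (ii) now follows from Step 6 and (4) with $u=P_\Omega x_n$.

Since $\|w_n-z_n\|\le d_n$, we have

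$$\|x_{n+1}-x_n\|\le h_nd_n+O(\alpha_n).\tag{6}$$

Together with $\alpha_n^2\le h_n\alpha_n$, this proves the first assertion of (i).

Let $\Delta_n=\|x_n-\bar x\|^2$. Apply $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ to (5), with $y=-\alpha_n\mu F(\bar x)$. By convexity of the square, (4), and $h_n-\tau\alpha_n\ge h_n/2$,

$$\begin{aligned}\Delta_{n+1}&\le\rho_n\|z_n-\bar x\|^2+(h_n-\tau\alpha_n)\|w_n-\bar x\|^2+\alpha_n\varphi(x_{n+1})\\&\le(1-\tau\alpha_n)\Delta_n-\tfrac\nu2h_nd_n^2+\alpha_n\varphi(x_{n+1})+O(\varepsilon_n).\end{aligned}$$

By (6) and Young's inequality, $\alpha_n|\varphi(x_{n+1})-\varphi(x_n)|\le\frac\nu4h_nd_n^2+O(\alpha_n^2)$. Thus

$$\Delta_{n+1}\le(1-\tau\alpha_n)\Delta_n-\tfrac\nu4h_nd_n^2+\alpha_n\varphi(x_n)+o(\alpha_n).\tag{7}$$

Summing (7) over $I$ proves the second assertion of (i).

Under the hypothesis of (iii), boundedness of $\varphi(x_n)$ gives $\sum_{n\in W_m}\alpha_n\max\{\varphi(x_n),0\}\to0$. Lemma 2 and (7) then yield $\Delta_n\to0$. □

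Given a run, call a function $\psi:H\to\mathbb R$ *controlled by $(t_n)$* if for every $\eta>0$ there is $\delta>0$ such that, for all large $n$,

$$\psi(x_n)\ge\eta\quad\Longrightarrow\quad d_n\ge\delta t_n.\tag{8}$$

**Lemma 5.** *If $\psi$ is weakly sequentially continuous and $\psi\le0$ on $\Omega$, then $\psi$ is controlled by $(t_n)$.*

**Proof.** Step 4 gives $d_n\ge t_n(\|z_n-y_n\|+r(y_n))$. If the assertion fails for some $\eta$, then along a subsequence

$$\psi(x_n)\ge\eta,\qquad\|z_n-y_n\|+r(y_n)\to0,\qquad x_n\rightharpoonup x^*.$$

Along it, $z_n\rightharpoonup x^*$, $y_n\rightharpoonup x^*$ and $\|z_n-T_{\underline\lambda}z_n\|\le\|z_n-y_n\|\to0$. Demiclosedness of $T_{\underline\lambda}$ and of each $U_j$ gives $x^*\in\Omega$. This contradicts $\psi(x^*)\ge\eta$. □

**Lemma 6.** *Let $(t_n)\subset[0,1]$ be any sequence satisfying (W), not necessarily the one used in Step 4. If $\psi$ is Lipschitz and controlled by $(t_n)$, then $N=\{n:\psi(x_n)\ge2\eta\}$ is negligible for every $\eta>0$.*

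**Proof.** Let $I$ be an interval that meets $N$ and lies far enough out for (8) to hold on it. If $\psi(x_k)\ge\eta$ for all $k\in I$, then $E(I)\ge\delta^2c(I)$. Otherwise $\psi(x_k)$ changes by at least $\eta$ within $I$. In that case, Lemma 4(i) and the Cauchy–Schwarz inequality give

$$\eta\le\operatorname{Lip}(\psi)\sum_{k\in I}\sqrt{Kh_kE_k}\le\operatorname{Lip}(\psi)\sqrt{Kh(I)E(I)}.$$

In both cases,

$$1\le K_1\Big(h(I)+\frac1{c(I)}\Big)E(I),\tag{9}$$

with $K_1$ independent of $I$.

Fix $\sigma\in(0,1)$, and let $N_m=\{n\in N\cap W_m:\omega_n<\sigma\}$. Each $n\in N_m$ lies in an interval $I_n$ with

$$\alpha(I_n)\big(h(I_n)+1/c(I_n)\big)<\sigma.$$

Since $c(I_n)\le h(I_n)$, the second factor is at least $2$, so $\alpha(I_n)<1/2$. The union $\widehat W$ of $W_m$ and these intervals is thus an interval with $\alpha(\widehat W)\le2$. Its left endpoint tends to infinity with $m$. For large $m$, (9) therefore gives $\alpha(I_n)\le K_1\sigma E(I_n)$.

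A minimal subfamily of the $I_n$ with the same union covers each integer at most twice. Consequently,

$$\alpha(N_m)\le2K_1\sigma E(\widehat W)\le6KK_1\sigma.$$

By (W), $\limsup_m\alpha(N\cap W_m)\le6KK_1\sigma$. Let $\sigma\to0$. □

**Theorem 1.** *Assume (A1)–(A3) and (C1)–(C5). Suppose that (W) holds, or that $\dim H<\infty$ and (S) holds. Then every run of Algorithm 1 converges strongly to the solution $\bar x$ of (1).*

**Proof.** The function $\varphi$ is continuous and affine, and $\varphi\le0$ on $\Omega$ by (1).

**Case 1.** Suppose that (W) holds. Lemmas 5 and 6 apply to $\varphi$, and Lemma 4(iii) gives the conclusion.

**Case 2.** Suppose that $\dim H<\infty$ and (S) holds. Lemma 5 applies to $\psi=\operatorname{dist}(\cdot,\Omega)$. Fix $\eta\in(0,1]$ and take $\delta$ from (8). If $m$ is large and $\psi(x_n)\ge\eta$ throughout $W_m(\eta)$, then

$$\delta^2c(W_m(\eta))\le E(W_m(\eta))\le2K,$$

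contrary to (S). So every sufficiently late window $W_m(\eta)$ contains an index with $\psi(x_n)<\eta$.

Split a tail of $\mathbb N$ into consecutive windows of this form. Lemma 4(ii) gives $\limsup\psi(x_n)\le(1+2K)\eta$. Hence $\operatorname{dist}(x_n,\Omega)\to0$, so $\limsup\varphi(x_n)\le0$, and Lemma 4(iii) applies. □

We now turn to necessity. Fix $\mu>0$ and sequences satisfying (C2)–(C5). The counterexamples use

$$C=H,\quad f=0,\quad F(x)=\frac{x-e}{4\mu},\quad\theta_n=0,\quad x_0=x_1=0,\tag{10}$$

where $e$ is a unit vector. Conditions (A1), (A2) and (C1) hold. The iteration becomes

$$x_{n+1}=\Big(1-\frac{\alpha_n}4\Big)\big((1-q_n)x_n+q_nU_{j_n}x_n\big)+\frac{\alpha_n}4e,\qquad q_n=\beta_n\frac{4h_n-\alpha_n}{4-\alpha_n}.\tag{11}$$

Since $\alpha_n\le h_n\le1$,

$$\tfrac34\xi h_n\le q_n\le h_n.\tag{12}$$

If $0\in\Omega\subset e^\perp$, then $\bar x=0$. A mapping defined on a closed subspace of $H$ will be extended by the identity on its orthogonal complement.

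Let $X$ have an orthonormal basis $e_0,e_1,\dots$, and define $De_i=2^{-i-2}e_i$. The next lemma realizes a large class of linear recursions as runs, including at steps where $t_n=1$.

**Lemma 7.** *Let $\dim H=\infty$, and let $Q_n$ be linear operators on $X$ such that*

$$\|Q_n\|\le1,\qquad\|v-Q_nv\|\le\tfrac12\|Dv\|\quad(v\in X).\tag{13}$$

*Put $V_n=(\mathrm{Id}-t_n^2D^2)Q_n$. Then $X$ can be embedded isometrically in $H$ so that, for the data (10) with $e=e_0$, there is a countable family of nonexpansive mappings with $\bar x=0$ and a run whose $X$-component satisfies (3) with $M_n=(1-q_n)\mathrm{Id}+q_nV_n$.*

**Proof.** We have $\|D\|=1/4$ and $v-V_nv=t_n^2D^2v+(\mathrm{Id}-t_n^2D^2)(v-Q_nv)$. Hence $\|v-V_nv\|\le\|Dv\|$. Also $\|DQ_nv\|\ge\frac78\|Dv\|$, so

$$\|V_nv\|^2\le\|Q_nv\|^2-\tfrac{31}{16}t_n^2\|DQ_nv\|^2\le\|v\|^2-t_n^2\|Dv\|^2.\tag{14}$$

The function

$$B_n(v)=t_n\big(\|Dv\|^2-\|v-V_nv\|^2\big)^{1/2}$$

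is the square root of a nonnegative quadratic form, and therefore a seminorm. Thus $|B_n(v)-B_n(v')|\le t_n\|D(v-v')\|$.

Identify $X\oplus\ell_2$ with a closed subspace of $H$. Define $U_0(v,g)=(v-Dv,g)$ and, for $n\ge1$,

$$U_n(v,g)=(V_nv,\tilde g),\qquad\tilde g_n=\max\{g_n,B_n(v)\},\qquad\tilde g_k=g_k\quad(k\ne n).$$

The mapping $U_0$ is nonexpansive. So is each $U_n$, by (14) and

$$|\max\{a,b\}-\max\{a',b'\}|^2\le|a-a'|^2+|b-b'|^2.$$

All these mappings fix $0$, and every fixed point of $U_0$ has $v=0$. Hence $\bar x=0$.

The residual of $U_0$ at $(v,g)$ is $\|Dv\|$. The squared residual of $U_n$ is

$$\|v-V_nv\|^2+\max\{B_n(v)-g_n,0\}^2.$$

This is at most $\|Dv\|^2$ if $g_n\ge0$, and at least $t_n^2\|Dv\|^2$ if $g_n=0$.

Take $j_n=n$, and let $v_n$ be the $X$-component of $x_n$. By induction from (11), the $\ell_2$-coordinates of $x_n$ are nonnegative, and those with index at least $n$ vanish. Thus $r(x_n)=\|Dv_n\|$, and $j_n=n$ satisfies Step 4. The $X$-component of (11) is (3). □

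Next we convert large values of $\omega_n$ into a slowly varying length scale. The function $\ell$ in the proof is Otelbaev's averaging length from the spectral theory of Schrödinger operators [14]. Put $s_0=0$ and $s_n=h_1+\dots+h_n$, so that $s_n\to\infty$.

**Lemma 8.** *Suppose that some $t_n$ is positive. Let $W$ be an interval with $\alpha(W)\le1$, and let $\emptyset\ne N\subset W$ satisfy $\omega_n\ge\sigma>0$ for $n\in N$. Then there are a $1$-Lipschitz function $R:\mathbb R\to[1/2,\infty)$ and a Lipschitz function $a:\mathbb R\to[0,1]$ such that*

$$|a'|\le4/R\ \text{ a.e.},\qquad a(s_n)\ge1/9\quad(n\in N),$$

$$\int_{\mathbb R}R^{-2}\,ds\le\frac{10}\sigma+8,\qquad\sum_{n\ge1}c_na(s_n)\le\frac92\int_{\mathbb R}R^{-2}\,ds.$$

**Proof.** Let $I(s,l)=\{n\ge1:|s_n-s|\le l\}$, and define

$$\ell(s)=\min\{l>0:l\,c(I(s,l))\ge1\}.$$

The function $l\mapsto l\,c(I(s,l))$ is nondecreasing, right-continuous and unbounded. Also $c(I(s,l))\le h(I(s,l))\le2l+1$. So the minimum exists and $\ell\ge1/2$. The inclusion $I(s,l)\subset I(s',l+|s-s'|)$ shows that $\ell$ is $1$-Lipschitz. Letting $l\uparrow\ell(s)$ gives

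$$\sum_{n:\,|s_n-s|<\ell(s)}c_n\le\frac1{\ell(s)}.\tag{15}$$

Write $\ell_n=\ell(s_n)$ and $I_n=I(s_n,\ell_n)$. Then $n\in I_n$, $h(I_n)\le4\ell_n$ and $1/c(I_n)\le\ell_n$. By (2),

$$1/\ell_n\le5\alpha(I_n)/\sigma\qquad(n\in N).\tag{16}$$

Go through $N$ in nondecreasing order of $\ell_n$, and keep an index if its interval is disjoint from all intervals kept so far. Let $N'$ be the set of kept indices. The kept intervals are disjoint and meet $W$, so all but at most two lie in $W$. By (16) and $\ell\ge1/2$,

$$\sum_{k\in N'}1/\ell_k\le5/\sigma+4.$$

Define

$$R(s)=\min_{k\in N'}\big(\ell_k+|s-s_k|\big),\qquad a=(\ell/R)^2.$$

The function $R$ is $1$-Lipschitz, and $\int R^{-2}\le\sum_{k\in N'}2/\ell_k\le10/\sigma+8$. Since $\ell$ is $1$-Lipschitz, $\ell\le R$. Hence $a\le1$, $|(\ell/R)'|\le2/R$ and $|a'|\le4/R$ almost everywhere.

For each $n\in N$, there is $k\in N'$ with $\ell_k\le\ell_n$ and $I_k\cap I_n\ne\emptyset$. Thus $R(s_n)\le3\ell_n$, and $a(s_n)\ge1/9$.

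Finally, if $|s-s_n|<\ell_n/2$, then

$$R(s)\le\tfrac32R(s_n),\qquad\ell_n<2\ell(s),\qquad|s-s_n|<\ell(s).$$

Using these inequalities and (15), we obtain

$$\sum_nc_n\frac{\ell_n^2}{R(s_n)^2}\le\frac94\int_{\mathbb R}R(s)^{-2}\sum_{n:\,|s-s_n|<\ell_n/2}c_n\ell_n\,ds\le\frac92\int_{\mathbb R}R^{-2}\,ds.\qquad\square$$

**Theorem 2.** *Fix $\mu>0$ and sequences satisfying (C2)–(C5). Suppose that either*

(a) *$\dim H\ge2$ and (S) fails, or*

(b) *$\dim H=\infty$ and (W) fails.*

*Then there is a problem satisfying (A1)–(A3) and (C1), with a countable family of nonexpansive mappings, for which some run does not converge to $\bar x$, even weakly.*

*Consequently, all runs converge strongly to $\bar x$ for all problems satisfying (A1)–(A3) and (C1) if and only if (S) holds when $2\le\dim H<\infty$, and if and only if (W) holds when $\dim H=\infty$.*

**Proof.** By Lemma 4(iii), it suffices to exclude strong convergence. We use the data (10).

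**Case (a).** Identify a plane in $H$ with $\mathbb C$, and let $e=1$. On this plane, define

$$U_0v=\exp(i)v,\qquad U_nv=\exp(i\phi_n)v,\qquad\phi_n=\pm t_n.$$

Choose the signs successively so that $\chi_n=\sum_{k\le n}q_k\phi_k$ stays in $[-1,1]$. The set $\Omega$ is the orthogonal complement of the plane, so $\bar x=0$. On the plane, $r(v)=2\sin(1/2)|v|$. Since $\sin(t_n/2)\ge t_n\sin(1/2)$, the choice $j_n=n$ is admissible.

The run satisfies (3) with $M_n=1-q_n+q_n\exp(i\phi_n)$. For $u_n=\exp(i\chi_n)$, we have $\langle u_n,e\rangle\ge\cos1>1/2$. Taylor's formula gives

$$|M_n^*u_n-u_{n-1}|=|1-q_n+q_n\exp(i\phi_n)-\exp(iq_n\phi_n)|\le q_n\phi_n^2\le c_n.$$

Since (S) fails, there is $\delta$ such that $c(W_m(\delta))$ is bounded along infinitely many $m$. As $\alpha(W_m(\delta))\to\delta$, Lemma 3 gives $\limsup\|x_n\|>0$.

**Case (b).** We use Lemma 7. If all $t_n$ vanish, take $Q_n=\mathrm{Id}$, so that $v_n\to e_0\ne0$. Assume from now on that some $t_n$ is positive.

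Since (W) fails, there are $\sigma>0$ and infinitely many pairwise disjoint windows $W=W_m$ such that $N=\{n\in W:\omega_n\ge\sigma\}$ satisfies $\alpha(N)\ge\sigma$. Outside these windows, put $Q_n=\mathrm{Id}$. Fix one such window, and take $R$ and $a$ from Lemma 8.

We use a curve passing through successive basis vectors, as in Hundal's example [15]. For integers $i\ge1$ and $0\le\vartheta\le1$, put

$$\gamma(i+\vartheta)=\cos(\pi\vartheta/2)e_i+\sin(\pi\vartheta/2)e_{i+1}.$$

Let $\eta=\xi/5120$ and $\Lambda=1+\eta R$. Define the unit vectors

$$u(s)=\sin(\eta a(s))\,e_0+\cos(\eta a(s))\,\gamma\big(1+\log_2\Lambda(s)\big).$$

Apart from $e_0$, the vector $u(s)$ involves only those $e_i$ with $\Lambda(s)<2^i\le4\Lambda(s)$. Since $\Lambda\le3R$, almost everywhere

$$\|u'\|\le\frac{4\eta}R+\frac{\pi\eta}{2\Lambda\ln2}\le\frac{15\eta}\Lambda.$$

Write $u_n=u(s_n)$ and $\Lambda_n=\Lambda(s_n)$. On $[s_{n-1},s_n]$ we have $\Lambda_n/2\le\Lambda\le2\Lambda_n$, because $\Lambda\ge1$ is $1$-Lipschitz and $h_n\le1$. By (12),

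$$\|u_n-u_{n-1}\|\le\frac{30\eta h_n}{\Lambda_n}\le\frac{q_n}{128\Lambda_n}.\tag{17}$$

For $n\in W$, define

$$S_nv=\frac{\langle u_{n-1},v\rangle u_n-\langle u_n,v\rangle u_{n-1}}{q_n},\qquad Q_n=\mathrm{Id}+S_n+S_n^2.$$

The operator $S_n$ is skew-adjoint, and $q_n\|S_n\|$ is the sine of the angle between $u_{n-1}$ and $u_n$. So (17) gives $\|S_n\|\le1/(128\Lambda_n)$.

Let $P$ be the orthogonal projection onto $\operatorname{span}\{e_i:2^i\le8\Lambda_n\}$. This span contains $u_{n-1}$ and $u_n$, so $S_n=S_nP$. Also $\|Pv\|\le32\Lambda_n\|Dv\|$. Hence $\|S_nv\|\le\frac14\|Dv\|$, and

$$\|v-Q_nv\|\le2\|S_nv\|\le\tfrac12\|Dv\|,\qquad\|Q_nv\|^2=\|v\|^2-\|S_nv\|^2+\|S_n^2v\|^2\le\|v\|^2.$$

Thus (13) holds for every $n$, and Lemma 7 supplies a run.

It remains to apply Lemma 3 on $W$. From $q_nS_nu_n=\langle u_{n-1},u_n\rangle u_n-u_{n-1}$, we obtain

$$M_n^*u_n-u_{n-1}=\tfrac12\|u_n-u_{n-1}\|^2u_n+q_nS_n^2u_n-q_nt_n^2Q_n^*D^2u_n.$$

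The description of the coordinates of $u(s)$ gives $\|D^2u_n\|\le a(s_n)+\Lambda_n^{-2}$. By (12) and (17),

$$\|M_n^*u_n-u_{n-1}\|\le2h_n\Lambda_n^{-2}+c_na(s_n).$$

Moreover, $h_n\Lambda_n^{-2}\le4\eta^{-2}\int_{s_{n-1}}^{s_n}R^{-2}\,ds$. Lemma 8 now yields

$$\sum_{n\in W}\|M_n^*u_n-u_{n-1}\|\le\Big(\frac8{\eta^2}+\frac92\Big)\Big(\frac{10}\sigma+8\Big),\qquad\sum_{n\in W}\alpha_n\langle u_n,e_0\rangle\ge\sigma\sin(\eta/9).$$

Neither bound depends on the window. Lemma 3 therefore gives $\limsup\|v_n\|>0$, so $x_n\not\to0=\bar x$.

The final assertion follows by combining the two cases with Theorem 1. □

## 4. Applications

Throughout this section, (A1)–(A3) and (C1)–(C5) are in force. We say that convergence is *guaranteed* if every run, for every problem under consideration, converges strongly to $\bar x$.

We begin with the selection rule of [1]. Here the criterion is exact already for finite families.

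**Corollary 1.** *Let $H\ne\{0\}$ and $t_n\equiv1$, and consider finite families of nonexpansive mappings. Convergence is guaranteed if and only if*

$$\sum_{n\in W_m(\delta)}(1-\rho_n)\to\infty\quad\text{for every }\delta\in(0,1].\tag{18}$$

*In particular, $\alpha_n=o(1-\rho_n)$ suffices, and Theorem 1 of [1] follows.*

**Proof.** Let $I_n$ be the shortest interval starting at $n$ with $h(I_n)\ge1$. Then $c(I_n)=h(I_n)\le2$, so $\omega_n\le3\alpha(I_n)$. Under (18), for each $\delta$ we have $I_n\subset W_n(\delta)$ for large $n$. Thus $\omega_n\to0$, and Theorem 1 applies.

Conversely, use (10) with the single mapping $U=0$. Then (3) holds with $M_n=(1-q_n)\mathrm{Id}$. If (18) fails, Lemma 3 with $u_n=e$ excludes convergence to $0$. □

The next two corollaries concern arbitrary families. The first allows the search to become less and less accurate.

**Corollary 2.** *Let $\dim H\ge2$, $\alpha_n\asymp n^{-p}$, $1-\rho_n\asymp n^{-p'}$ and $t_n\asymp n^{-b}$, where $0<p\le1$ and $p',b\ge0$. Convergence is guaranteed if and only if $p'+2b<p$.*

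**Proof.** If $p'+2b<p$, take $I=\{n,\dots,n+\lfloor n^{p'+b}\rfloor\}\subset[n,2n]$. Then $\alpha(I)\asymp n^{p'+b-p}$ and $h(I)\asymp1/c(I)\asymp n^b$. Hence $\omega_n\to0$. Otherwise $c_n=O(\alpha_n)$, so (S) fails and Theorem 2(a) applies. □

The second allows the search to be skipped at most iterations. It shows that (W) and (S) differ.

**Corollary 3.** *Let $\sup\rho_n<1$ and $\alpha_n\asymp n^{-p}$, with $0<p\le1$. Let $n_1<n_2<\cdots$ satisfy $n_{k+1}-n_k\asymp n_k^b$, where $0\le b\le1$. Put $t_n=1$ at these indices and $t_n=0$ elsewhere. Convergence is guaranteed if and only if*

- *$b<p$, when $2\le\dim H<\infty$;*
- *$b<p/2$, when $\dim H=\infty$.*

**Proof.** For $G_k=\{n_k,\dots,n_{k+1}-1\}$, we have

$$\alpha(G_k)\asymp n_k^{b-p},\qquad h(G_k)\asymp n_k^b,\qquad c(G_k)\asymp1.$$

Condition (S) says that the number of indices $n_k$ in $W_m(\delta)$ tends to infinity for every $\delta$. This is equivalent to $\alpha(G_k)\to0$, that is, to $b<p$.

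Taking $I=G_k$ in (2) gives $\omega_n=O(n^{2b-p})$. So (W) holds if $2b<p$.

Suppose that $2b\ge p$, and let $N$ be the union of the middle thirds of the $G_k$ for large $k$. Any interval $I$ that meets $N\cap G_k$ and has $c(I)>0$ contains a fixed proportion of $G_k$. Hence $\omega_n$ is bounded away from zero on $N$. The set $N$ carries a fixed proportion of each $\alpha(G_k)$. It is therefore not negligible: splitting $\mathbb N$ into consecutive windows shows that a negligible set would satisfy $\alpha(N\cap[1,n])=o(\alpha_1+\dots+\alpha_n)$. Thus (W) fails. □

Finally, Lemma 6 permits sampling one mapping per iteration, with no search. The step-size condition below is familiar from stochastic approximation [16].

**Corollary 4.** *Let $J$ be finite or countable, and let every $U_j$ be nonexpansive. Suppose that $(\alpha_n)$ and $(\rho_n)$ are deterministic, $\sup\rho_n<1$ and $\alpha_n\log n\to0$. Replace Step 4 by independent draws with $\mathbb P(j_n=j)=\pi_j>0$. Then $x_n\to\bar x$ strongly, almost surely.*

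**Proof.** Each realization is a run with $t_n\equiv0$, so Lemma 4 applies. Fix $j$, and let $t_n^j$ be the indicator of $j_n=j$. The function

$$\psi_j(x)=\|x-T_{\underline\lambda}x\|+\|P_Cx-U_jP_Cx\|$$

is $4$-Lipschitz. When $j_n=j$, we have $\psi_j(x_n)\le3d_n+4\varepsilon_n$. Hence $\psi_j$ is controlled by $(t_n^j)$.

We check that $(t_n^j)$ satisfies (W) almost surely. For $G\in\mathbb N$, let $N_G$ be the set of $n$ with $j\notin\{j_n,\dots,j_{n+G-1}\}$. Outside $N_G$, the corresponding $\omega_n$ tends to zero. The variable $Z_m=\alpha(N_G\cap W_m)$ has mean at most $(1-\pi_j)^G$. Grouping indices modulo $G$ splits it into $G$ sums, each with independent terms.

Put $\bar\alpha_m=\sup_{n\ge m}\alpha_n=o(1/\log m)$. Since $\sum_{n\in W_m}\alpha_n^2\le\bar\alpha_m$, Hoeffding's inequality gives, for $\sigma>0$,

$$\mathbb P\big(Z_m>(1-\pi_j)^G+\sigma\big)\le G\exp\Big(-\frac{2\sigma^2}{G^2\bar\alpha_m}\Big).$$

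These probabilities are summable in $m$. By the Borel–Cantelli lemma, $\limsup Z_m\le(1-\pi_j)^G$ almost surely. Letting $G\to\infty$ proves (W).

By Lemma 6, almost surely all the sets $\{n:\psi_j(x_n)\ge1/k\}$, with $j\in J$ and $k\in\mathbb N$, are negligible. Enumerate $J$. For each $\eta>0$ there is $k$ such that $\varphi(x_n)<\eta$ whenever $\psi_j(x_n)<1/k$ for the first $k$ indices $j$ (for all indices, if there are fewer). Otherwise, demiclosedness would give a weak limit of iterates that lies in $\Omega$ and has $\varphi\ge\eta$. Hence $\{n:\varphi(x_n)\ge\eta\}$ is negligible, and Lemma 4(iii) applies. □

## 5. An Example with Two Mappings

Theorem 2 uses infinite families. The following example shows that, for $\rho_n=0$, the threshold $p/2$ for $b$ in Corollary 2 cannot be raised even for two linear projections.

**Example 1.** Let $\alpha_n=(n+1)^{-p}$ and $t_n=n^{-b}$, with $0<p\le1$ and $2b>p$. Let $C=H$ have the orthonormal basis $e_0,e_k,e_k'$ $(k\ge1)$, and put

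$$f(x)=\frac12\sum_{k\ge1}\langle x,e_k'\rangle^2.$$

Let $U_1$ be the orthogonal projection onto the closed span of $e_0$ and the vectors $\sqrt{1-4^{-k}}\,e_k+2^{-k}e_k'$. Let $U_2$ be the orthogonal projection onto $e_0^\perp$. Then $\Omega=\{0\}$.

For $\delta>0$, take

$$u=\delta e_0+\sum_{k\ge1}\frac{e_k}k,\qquad F(x)=x-u,\qquad x_0=x_1=u,$$

with $\mu=\lambda_n=1$, $\beta_n=1/2$ and $\rho_n=\theta_n=0$. Select $j_n=1$ at every step. The $e_0$-coordinate remains $\delta$, so the sequence does not converge to $0$, and $\|y_n-U_2y_n\|=\delta$.

The coordinate $\chi_{n,k}=\langle x_n,e_k\rangle$ satisfies

$$\chi_{n+1,k}=(1-\alpha_n)\big(1-\tfrac12 4^{-k}\big)\chi_{n,k}+\alpha_n/k.$$

By induction, $\chi_{n,k}\ge1/(2k)$ as long as $4^{-k}\le\alpha_n$. Choosing the least such $k$ gives

$$\|y_n-U_1y_n\|\ge2^{-k}\chi_{n,k}\ge\frac{c_0\sqrt{\alpha_n}}{\log(n+1)},$$

where $c_0>0$ does not depend on $n$ or $\delta$. Since $2b>p$, for small $\delta$ the right-hand side is at least $t_n\delta$ for all $n$. So the selection $j_n\equiv1$ satisfies Step 4.

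## 6. Conclusions

We have extended the strong convergence theorem of [1] to arbitrary families of demiclosed quasi-nonexpansive mappings and to inexact or intermittent selection of the most violated constraint. Under (C1)–(C5), the parameters that guarantee convergence for all families are exactly those satisfying (W) in infinite dimension and (S) in finite dimension at least two.

For finite families, both sufficiency results apply. The criterion is exact for the selection rule of [1], and the exponent threshold for polynomially decaying $t_n$ is sharp in infinite dimension when $\rho_n=0$. We have not determined the exact criterion for finite families and general $(t_n)$.
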